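# Trap-Free Designs: How Many Experiments Does Order-Based Search Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

I-FLOP (Chen and Markham, 2026) learns a causal DAG from hard interventions by moving one variable at a time within an order. Its score is known to be consistent, and we determine how many experiments make its search consistent too. Although $\lceil\log_2p\rceil$ experiments identify every DAG on $p$ variables, the search needs $\Theta(p)$ experiments when targets are randomized independently, however strong the interventions are. When the assigned values may be correlated, the number falls to $\log_2p+\frac12\log_2\log_2p+O(1)$, and we determine it up to an additive $2$. For a random design with $O(\log p)$ experiments, we prove recovery from every initial order at polynomial intervention strength and sample size, without faithfulness or sparsity. Finally, a change to the input matrices removes the need for strong interventions and bounds the number of sweeps by the depth of the DAG plus one.

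## 1. Introduction

Hard interventions refine the Markov equivalence class of a causal DAG to an interventional Markov equivalence class (Hauser and Bühlmann, 2012). With $\lceil\log_2p\rceil$ well-chosen experiments this class contains only the true DAG (Eberhardt et al., 2005), which then minimizes the interventional BIC in large samples. A practical algorithm must still find that minimizer.

BOSS (Andrews et al., 2023) and FLOP (Wienöbst et al., 2026) search for it by removing one variable from an order and reinserting it at its best position. Chen and Markham (2026) carry this method over to interventional data. Their abstract announces that the resulting algorithm, I-FLOP, recovers the correct class in the sample limit. Their theorems establish this for an exact global minimizer of the score, and leave open whether the search reaches one.

Three lines of work bear on this question. The first obtains consistency under faithfulness by exploring equivalence classes, which can be exponentially large (Chickering, 2002; Wang et al., 2017; Solus et al., 2021). The consistency guarantee for BOSS and FLOP requires appending such a search. Its interventional counterpart, GIES, is inconsistent (Wang et al., 2017).

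The second line studies reinsertion directly. Chang and Kim (2025) exclude strict local optima of a least-squares score under conditions on the error variances. Chang and Taskin (2026) construct non-worsening reinsertion paths for the number of edges. Both results allow ties, and I-FLOP stops at a tie.

The third line counts the experiments needed for identification. Hyttinen et al. (2012, 2013) show that a linear model is identified by linear equations if, for every ordered pair of variables, some experiment targets the first and not the second. These counts do not take a search procedure into account.

We connect the last two lines by asking which experiments leave the search with no wrong stopping point. There are three contributions.

1. We determine the number of experiments needed (Theorem 7). It is linear in $p$ under independent randomization and logarithmic under correlated randomization. In particular, I-FLOP is not consistent in general, already on four variables.
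2. We give a finite-sample guarantee for the unmodified search that holds for all initial orders at once (Theorem 9). The causal order is recovered even under hidden confounding.
3. We modify the input matrices so that, under the pair condition above, I-FLOP is consistent at every intervention strength and stops within $p$ sweeps (Theorem 10).

To our knowledge, these are the first results under which BIC-based reinsertion search, with no second search attached, recovers arbitrary DAGs from arbitrary initial orders.

## 2. Preliminaries

Let $G$ be a DAG on $V=\{1,\dots,p\}$, $p\ge2$, with equations $X_v=\sum_{u\in\mathrm{Pa}(v)}W_{uv}X_u+\varepsilon_v$. Edge weights are nonzero. The noises are Gaussian with variances $\sigma_v^2>0$, and are independent unless we say otherwise. The *depth* $h$ is the number of edges on a longest directed path. The *diameter* is the largest length of a shortest directed path from a node to one of its descendants. A set is *ancestral* if it contains the parents of its members.

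Write $\mathbf 1_v$ for a unit vector and put $b_v=\mathbf 1_v-\sum_uW_{uv}\mathbf 1_u$, so that $b_v^\top X=\varepsilon_v$. The invertible matrix with rows $b_v^\top$ is $B$.

**Designs.** Environment $0$ is observational, and environments $1,\dots,m$ are experiments. A *design* specifies target sets $I_e$ with $I_0=\emptyset$, positive rational proportions $\pi_e$, and positive definite matrices $\Gamma_e$. Environment $e$ supplies $\pi_eN$ of the $N$ samples. At *strength* $\lambda$, the vector $X_{I_e}$ is Gaussian with covariance $\lambda\Gamma_e$, independent of the noises, and the other equations are unchanged. The design is *independent* if every $\Gamma_e$ is diagonal.

The *signature* of $v$ is $J_v=\{e:v\in I_e\}$. If the signatures are distinct, every interventional equivalence class is a single DAG (Hauser and Bühlmann, 2012). The signatures form an *antichain* if $J_u\not\subseteq J_v$ for all $u\ne v$. They are *$D$-cover-free* if none is contained in a union of at most $D$ others.

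**The score.** Node $v$ is scored on the environments $\mathcal E_v=\{e:v\notin I_e\}$, which have total weight $\alpha_v=\sum_{e\in\mathcal E_v}\pi_e\ge\pi_0$. Let $\Sigma^{(e)}$ be the covariance matrix and $C^{(e)}$ the centered scatter matrix of environment $e$. With $N_v=\alpha_vN$, put

$$
\Sigma_v=\frac1{\alpha_v}\sum_{e\in\mathcal E_v}\pi_e\Sigma^{(e)},\qquad \widehat\Sigma_v=\frac1{N_v}\sum_{e\in\mathcal E_v}C^{(e)}.
$$

The residual variance of $v$ given $Z\subseteq V\setminus\{v\}$ is

$$
r_v(Z)=\min\{a^\top\Sigma_va:\ a_v=1,\ \operatorname{supp}(a)\subseteq Z\cup\{v\}\},\tag{1}
$$

and $\hat r_v$ is defined from $\widehat\Sigma_v$ in the same way. The local score and the population loss of an order $\tau$ are

$$
s_v(P)=\frac{N_v}2\bigl(1+\log\hat r_v(P)\bigr)+\frac\xi2(|P|+1),\qquad L(\tau)=\sum_v\alpha_v\log r_v(\mathrm{Pred}_\tau(v)).
$$

The penalty is $\xi=\log N$ unless another is specified. For a matrix $M$, we write $M(x,y\mid A)=M_{xy}-M_{xA}M_{AA}^{-1}M_{Ay}$, and $M^{-v}$ for $M$ without row and column $v$. Matrix norms are operator norms.

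**The search.** By I-FLOP we mean Algorithms 1–3 of Chen and Markham (2026). A state consists of an order and parent sets $P_v\subseteq\mathrm{Pred}_\tau(v)$, and has score $S=\sum_vs_v(P_v)$.

- *Grow–shrink* adds predecessors one at a time while this lowers $s_v$, and then deletes parents one at a time while this lowers $s_v$. The initial parent sets are grown from $\emptyset$.
- When a prefix gains or loses a node $u$, grow–shrink restarts from the old parent set with $u$ added or removed. There are two shortcuts. The old set is kept if adding $u$ does not lower $s_v$, or if the lost node was not a parent.
- *Reinserting* $v$ moves it through all positions by adjacent swaps. The best state seen is adopted if it is strictly better than the current one.
- A *sweep* reinserts every node once. The search stops after a sweep without change.

## 3. Trap-free designs: order-based search without wrong local optima

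**Definition 1.** A design is *trap-free* for $G$ if the following holds for almost all weights and noise variances. For every sufficiently large $\lambda$, with probability tending to one as $N\to\infty$, I-FLOP returns $G$ from every initial order.

Multiplying all data by a constant does not affect the search. Large $\lambda$ can therefore be read as strong interventions or as nearly deterministic mechanisms. All proofs are in Appendix A.

### 3.1 The pooled score under strong interventions

Let $B_e$ be $B$ with the rows in $I_e$ replaced by unit vectors. The columns $I_e$ of $B_e^{-1}$ form the matrix $T_e$ of total effects in environment $e$. Then

$$
\Sigma_v=\lambda M_v+U_v,\qquad M_v=\frac1{\alpha_v}\sum_{e\in\mathcal E_v}\pi_eT_e\Gamma_eT_e^\top .
$$

The matrix $U_v\succeq0$ comes from the noises and does not depend on $\lambda$ or the $\Gamma_e$. It satisfies $b_v^\top U_vb_v=\sigma_v^2$. Let $w_{\min}\in(0,1]$ be a lower bound on the absolute edge weights.

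**Lemma 2.** The following statements hold even if the noises are correlated.

(a) $\ker M_v=\operatorname{span}\{b_k:J_k\subseteq J_v\}$. As $\lambda\to\infty$, the ratio $r_v(Z)/\lambda$ has a limit that does not depend on the noises. The limit is zero exactly when some vector of $\ker M_v$ is feasible in (1).

(b) If the signatures form an antichain, then $M_v^{-v}\succeq\mu I$ for some $\mu>0$, and

$$
\Bigl(1-\frac{\|U_v\|}{\lambda\mu}\Bigr)\sigma_v^2\le r_v(Z)\le\sigma_v^2\quad\text{if }\mathrm{Pa}(v)\subseteq Z,\qquad r_v(Z)\ge\lambda\mu w_{\min}^2\quad\text{otherwise}.
$$

The kernel calculation is a form of the identifiability argument of Hyttinen et al. (2012). Part (b) says that a node can move earlier at almost no cost, provided it stays after its parents. Such a move lowers the loss if it helps a node that is missing a parent.

**Definition 3.** A triple $(A,f,z)$ is *open* if $A$ is ancestral, $f,z\notin A$, $\mathrm{Pa}(z)\subseteq A$ and $\mathrm{Pa}(f)\not\subseteq A$. Its *gain* is

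$$g(A,f,z)=\log r_f(A)-\log r_f(A\cup\{z\}).$$

The *margin* is $\min_{A,f}\max_zg(A,f,z)$ and the *uniform margin* is $\min_{A,f,z}g(A,f,z)$, both taken over open triples.

The next proposition is deterministic. It applies to any positive definite matrices $\Sigma_v$ and $\widehat\Sigma_v$, and it accounts for inexact grow–shrink steps and both shortcuts.

**Proposition 4.** Suppose that $(1-\nu)\Sigma_v\preceq\widehat\Sigma_v\preceq(1+\nu)\Sigma_v$ and that $\widehat\Sigma_v^{-v}$ has condition number at most $K$, for every $v$. Put $\eta=2p\nu+5p^3K^2\xi/(\pi_0N)$. Suppose also that $0<\gamma\le\frac12$ and $\theta\ge0$ satisfy:

- (i) $\log(r_v(Z)/\sigma_v^2)$ lies in $[-\theta,0]$ if $\mathrm{Pa}(v)\subseteq Z$, and is at least $\gamma$ otherwise;
- (ii) the margin is at least $\gamma$;
- (iii) $p\theta+2\eta<\pi_0\gamma$.

Then the following hold for every initial order.

(a) I-FLOP stops at a topological order of $G$, and its output contains every directed edge of $G$.

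(b) If $\xi>8N\nu^2$, and $b_v^\top\Sigma_v\mathbf 1_u=0$ whenever $u\ne v$ is not a descendant of $v$, then the output is $G$.

(c) If the conditions of (b) hold and the uniform margin is at least $\gamma$, then I-FLOP makes at most $h+1$ sweeps.

The orthogonality condition in (b) holds whenever the noises are independent.

### 3.2 Designs that create traps

Two patterns of signatures obstruct the search. In the DAGs below, all nodes not mentioned are isolated.

**Proposition 5 (nested signatures).** If $J_4\subsetneq J_3\subsetneq J_2\subsetneq J_1$, the design is not trap-free for the DAG with edges $1\to2$, $1\to3$, $2\to3$ and $3\to4$.

Here a variable can be predicted from its descendants, because their equations hold in every environment used to score it. No choice of the $\Gamma_e$ removes this trap.

**Proposition 6 (covered signatures).** Consider an independent design and nodes $x_0,\dots,x_k,f,y$ whose signatures form an antichain. Suppose that $J_{x_0}\subseteq J_{x_1}\cup\dots\cup J_{x_k}$ and $\alpha_f\le\min(\alpha_{x_k},\alpha_y)$. Then the design is not trap-free for the path $x_0\to\dots\to x_k\to f\to y$.

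Here every experiment that varies $x_0$ also cuts its path to $f$. The gain from moving $x_0$ before $f$ is then of order at most $\lambda^{-2}$, while the cost is of order $\lambda^{-1}$.

Both failures occur on parameter sets of positive measure, and hence for faithful models. By rescaling, they also occur at any prescribed strength.

### 3.3 The number of experiments

Let $m^*(p)$ be the least $m$ for which some design is trap-free for all DAGs on $p$ nodes. Define $m_{\rm ind}(p)$ in the same way for independent designs, and $m_{\rm ind}(p,D)$ for independent designs and DAGs of diameter at most $D$.

Let $\mathrm{sp}(p)$ be the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge p$. Stirling's formula gives $\mathrm{sp}(p)=\log_2p+\frac12\log_2\log_2p+O(1)$. Let $\mathrm{cf}(D,n)$ be the least $m$ for which $\{1,\dots,m\}$ has a $D$-cover-free family of $n$ subsets. There are absolute constants $c_1,c_2>0$ such that, for each $D\ge2$ and all large $n$,

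$$
c_1\frac{D^2}{\log D}\log n\le\mathrm{cf}(D,n)\le c_2D^2\log n\tag{2}
$$

(D'yachkov and Rykov, 1982; Erdős et al., 1985; Füredi, 1996).

**Theorem 7.** For $p\ge10$ and $D\ge4$,

$$
\begin{aligned}
\mathrm{sp}(p)-2&\le m^*(p)\le\mathrm{sp}(p),\\
p/3-2&\le m_{\rm ind}(p)\le p,\\
\mathrm{cf}(D-2,\lceil p/3\rceil-2)&\le m_{\rm ind}(p,D)\le\mathrm{cf}(D,p).
\end{aligned}
$$

Moreover, fix any antichain of signatures and any proportions. Let every $\Gamma_e$ have unit diagonal and all other entries equal to $\rho$. For every sufficiently small $\rho>0$, this design is trap-free for all DAGs.

Adding a small shared random term to the assigned values thus reduces the number of experiments exponentially. The term lets $x_0$ predict $f$ even in experiments that cut the path between them.

Without this term, failure is also typical among initial orders.

**Corollary 8.** For every $c>0$ there is $c'>0$ such that the following holds for all large $p$. Take any independent design with distinct signatures and $m\le c\log p$. There is a faithful model of in-degree at most two such that, for every large $\lambda$, I-FLOP started from a uniformly random order misses at least $c'p$ directed edges of $G$ with probability at least $1-e^{-c'p}-o(1)$ as $N\to\infty$.

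### 3.4 Finite-sample recovery from correlated interventions

Definition 1 allows exceptional parameters and gives no rates. A constant factor more experiments removes both limitations.

Call the targets *pair-covering* if, for all $z,j,f$ with $f\notin\{z,j\}$, some experiment targets $z$ and $j$ but not $f$. The case $z=j$ is included, so the signatures form an antichain. Such targets exist with $m=\lceil21\log p\rceil$. Indeed, including each node in each $I_e$ independently with probability $2/3$ fails with probability at most $p^3(23/27)^m<1$.

**Theorem 9.** Fix pair-covering targets and proportions $\pi_e\ge\pi_{\min}$. Fix a model with $\|B\|\le\beta$ and $\|B_e^{-1}\|\le\beta$ for all $e$. Its noise covariance may be any positive definite matrix of norm at most one. Draw $\Gamma_e=I+E_e$, where the $E_e$ are symmetric and their entries on and above the diagonal are independent and uniform on $[-\frac1{2p},\frac1{2p}]$. For $\delta\in(0,1)$, put

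$$R=\frac{p\beta}{\pi_{\min}w_{\min}\delta}.$$

There is an absolute constant $C$ with the following property. If $\lambda\ge R^C$, $\xi\ge1$ and $N\ge R^C\xi$, then with probability at least $1-2\delta$ over the design and the data, for all initial orders simultaneously:

(a) I-FLOP stops at a topological order of $G$, and its output contains $G$.

(b) If the noises are independent and $\xi\ge C(p+\log(m/\delta))/\pi_{\min}$, the output is $G$.

Furthermore, suppose the noises are independent and $\xi=\log N$. For almost every draw of the design and every sufficiently large $\lambda$, with probability tending to one, I-FLOP returns $G$ within $h+1$ sweeps from every initial order.

Part (a) covers the usual BIC penalty and allows hidden confounding. Nothing is assumed about degrees, partial correlations or cancellation between paths.

The proof must control exponentially many ancestral sets $A$. It uses the fact that $A$ is determined by the sources of $G-A$, and that each source gives a separate chance of a large gain.

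### 3.5 Recovery from interventions of any strength

In a linear model, weak experiments determine what strong, correlated experiments would have shown. This suggests the following preprocessing, which we call *amplification*.

1. Estimate $T_e$ by $\widehat T_e=C^{(e)}_{V,I_e}\bigl(C^{(e)}_{I_e,I_e}\bigr)^{-1}$.
2. For each $v$, place the matrices $\widehat T_e$, $e\in\mathcal E_v$, side by side to form $\widehat T_{(v)}$.
3. Independently of the data, draw a matrix $\Phi_v$ of matching size from a fixed density on the positive definite matrices.
4. Run I-FLOP with $\widehat\Sigma_v$ replaced by $\widehat\Sigma_v+\sqrt{\log N}\;\widehat T_{(v)}\Phi_v\widehat T_{(v)}^\top$.

**Theorem 10.** Suppose the signatures form an antichain. For every model and every strength, with probability tending to one as $N\to\infty$, amplified I-FLOP returns $G$ within $h+1$ sweeps from every initial order.

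No faithfulness is needed, and the experiments may be independently randomized. The whole run uses $O((h+1)p^2)$ parent-set updates.

## 4. Consequences for standard designs

Each design in the table identifies every DAG. The first two result columns say whether it is trap-free for all DAGs when $p$ is large. They follow from Propositions 5 and 6 and the proof of Theorem 7.

| Design | Experiments | Independent | Small correlation $\rho$ | Theorem 10 applies |
|---|---|---|---|---|
| All binary signatures, $p=2^m$ | $\log_2p$ | no | no | no |
| Signatures of size $\lfloor m/2\rfloor$ | $\mathrm{sp}(p)$ | no | yes | yes |
| All variables but one | $p$ | no | yes | yes |
| One variable at a time | $p$ | yes | yes | yes |

The smallest instance of Proposition 5 has four variables and the experiments $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$. It shows that the consistency statement in the abstract of Chen and Markham (2026) does not hold for their search from an arbitrary initial order. Their theorem on exact minimizers is unaffected.

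## 5. Conclusion

Experiments that identify a DAG need not allow order-based search to find it. With independent randomization, the two requirements differ exponentially in the number of experiments. With strong correlated interventions, they differ by about $\frac12\log_2\log_2p$ experiments, and amplification gives the same benefit without changing how the data are collected.

The results have three main limitations. First, the lower bounds concern a single run from a worst-case or random order, and a data-driven start or repeated perturbation may escape the traps. The positive results hold for every restart. Second, the positive results require every variable to be targeted, so they do not explain the good empirical performance of I-FLOP with few targets. Third, the sweep bound is asymptotic, and exact recovery at polynomial sample size uses a penalty larger than that of BIC. The leading constant of $m_{\rm ind}(p)$, which lies between $1/3$ and $1$, remains open.

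## References

- Andrews, Ramsey, Sanchez-Romero, Camchong and Kummerfeld (2023). Fast scalable and accurate discovery of DAGs using the best order score search and grow-shrink trees. *NeurIPS*.
- Chang and Kim (2025). Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706.
- Chang and Taskin (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.
- Chen and Markham (2026). I-FLOP: Fast learning of order and parents from interventional data. arXiv:2608.28245.
- Chickering (2002). Optimal structure identification with greedy search. *JMLR* 3.
- Das and Kempe (2011). Submodular meets spectral. *ICML*.
- D'yachkov and Rykov (1982). Bounds on the length of disjunctive codes. *Problems of Information Transmission* 18.
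- Eberhardt, Glymour and Scheines (2005). On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. *UAI*.
- Erdős, Frankl and Füredi (1985). Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* 51.
- Füredi (1996). On $r$-cover-free families. *J. Combin. Theory A* 73.
- Hauser and Bühlmann (2012). Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13.
- Hyttinen, Eberhardt and Hoyer (2012). Learning linear cyclic causal models with latent variables. *JMLR* 13.
- Hyttinen, Eberhardt and Hoyer (2013). Experiment selection for causal discovery. *JMLR* 14.
- Solus, Wang and Uhler (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika* 108.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
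- Wang, Solus, Yang and Uhler (2017). Permutation-based causal inference algorithms with interventions. *NeurIPS*.
- Wienöbst, Henckel and Weichwald (2026). Embracing discrete search: A reasonable approach to causal structure learning. *ICLR*.

## Appendix A. Proofs of Theoretical Results

We call a node *misplaced* in an order if one of its parents comes after it.

### A.1 Proof of Lemma 2

(a) The matrix $T_e$ has rank $|I_e|$, and $b_k^\top T_e=0$ for $k\notin I_e$. Hence $\ker T_e^\top=\operatorname{span}\{b_k:k\notin I_e\}$. The kernel of $M_v$ is the intersection of these spaces over $e\in\mathcal E_v$. Since the $b_k$ form a basis, it is spanned by those with $J_k\subseteq J_v$.

As $\lambda$ grows, $r_v(Z)/\lambda=\min_aa^\top(M_v+U_v/\lambda)a$ decreases to $\inf_aa^\top M_va$. A nonnegative quadratic attains its infimum on an affine space, which gives the remaining claim.

(b) The kernel is now spanned by $b_v$, whose $v$-th entry is $1$. Thus $M_v^{-v}$ is positive definite. Write a feasible vector as $a=b_v+c$ with $c_v=0$. Then

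$$
a^\top\Sigma_va\ge\lambda\mu\|c\|^2+a^\top U_va\ge\lambda\mu\|c\|^2+2c^\top U_vb_v+\sigma_v^2\ge\sigma_v^2-\frac{\|U_vb_v\|^2}{\lambda\mu},
$$

and $\|U_vb_v\|^2\le\|U_v\|\sigma_v^2$. If $\mathrm{Pa}(v)\subseteq Z$, then $b_v$ is feasible, which gives the upper bound. Otherwise $\|c\|\ge w_{\min}$, and the first inequality gives the last claim. ∎

### A.2 Proof of Proposition 4

**Step 1: stored parent sets are nearly optimal.** Put $\kappa=\xi/(\pi_0N)$ and $\zeta=2p^2K^2\kappa$. By (iii), $\eta<1/4$, so $\nu<1/8$ and $\zeta<1/10$.

Fix $v$ and $P\subseteq Z$, and write $\Delta_u=1-\hat r_v(P\cup\{u\})/\hat r_v(P)$. We use the eigenvalue bound of Das and Kempe (2011) in the form

$$
1-\frac{\hat r_v(Z)}{\hat r_v(P)}\le K\sum_{u\in Z\setminus P}\Delta_u.\tag{3}
$$

To verify it, let $H$ be the partial covariance matrix of $Z\setminus P$ given $P$ under $\widehat\Sigma_v$, and let $q$ be the vector of partial covariances with $v$. The eigenvalues of $H$ lie between the extreme eigenvalues of $\widehat\Sigma_v^{-v}$. Therefore $q^\top H^{-1}q\le K\sum_uq_u^2/H_{uu}$, and dividing by $\hat r_v(P)$ gives (3).

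When a grow phase ends, every $\Delta_u$ is at most $\kappa$, so the left side of (3) is at most $pK\kappa$. Each accepted deletion multiplies $\hat r_v(P)$ by at most $e^\kappa$. After the shrink phase, the left side of (3) is therefore at most $2pK\kappa$, and so is every $\Delta_u$.

Both shortcuts preserve the bound $\Delta_u\le2pK\kappa$, because they leave $P$ unchanged and any new predecessor has $\Delta_u\le\kappa$. Applying (3) again, every stored parent set satisfies $\hat r_v(Z)\ge(1-\zeta)\hat r_v(P_v)$, where $Z$ is the current prefix. Also, no deletion lowers the score of a stored set.

By (1), $\hat r_v/r_v\in[1-\nu,1+\nu]$. Hence

$$
-2\nu\le\log\hat r_v(P_v)-\log r_v(Z)\le\nu+2\zeta.\tag{4}
$$

Sum over $v$ with weights $\alpha_v$, and note that the penalties contribute at most $p^2\xi/N$ to $2S/N$. Every state examined then satisfies

$$
\Bigl|\frac{2S}N-\sum_v\alpha_v-L(\tau)\Bigr|\le\eta.
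$$

By (iii), this yields the following rule.

> **(R)** When a node is reinserted, it cannot end at a position whose loss exceeds that of another of its positions by $\pi_0\gamma-p\theta$ or more.

**Step 2: proof of (a).** The search terminates, since it strictly descends on a finite set of states. Suppose the final order is not topological. Let $f$ be its first misplaced node and $A$ the prefix of $f$. Then $A$ is ancestral, and (ii) gives an open triple $(A,f,z)$ with gain at least $\gamma$.

Move $z$ to just before $f$. The loss of $z$ rises by at most $\theta$, that of $f$ falls by at least $\pi_0\gamma$, and no other prefix shrinks. The last sweep left $z$ in place, which contradicts (R).

In any state with a topological order, (4) gives $\log r_v(P_v)-\log r_v(Z)\le3\nu+2\zeta\le2\eta<\gamma$. By (i), $\mathrm{Pa}(v)\subseteq P_v$.

**Step 3: proof of (b).** Consider any state with a topological order, and let $c$ be supported on the prefix of $v$. Since $b_v^\top\Sigma_vc=0$,

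$$
|b_v^\top\widehat\Sigma_vc|\le\frac\nu{1-\nu}\bigl(b_v^\top\widehat\Sigma_vb_v\bigr)^{1/2}\bigl(c^\top\widehat\Sigma_vc\bigr)^{1/2}.
$$

So for every $Q$ between $\mathrm{Pa}(v)$ and the prefix, $\hat r_v(Q)/(b_v^\top\widehat\Sigma_vb_v)$ lies in $[1-4\nu^2,1]$. Deleting a false parent would raise the fit term by at most $4N\nu^2$ and lower the penalty by $\xi/2$. No deletion improves a stored set, so $P_v=\mathrm{Pa}(v)$.

**Step 4: proof of (c).** Let $A(\tau)$ be the set of nodes before the first misplaced node, or $V$ if there is none. Suppose that reinserting $v$ turns $\tau$ into $\tau'$. Write $A=A(\tau)$, and let $f$ be the first misplaced node of $\tau$ if it exists. We claim that $A\subseteq A(\tau')$, and that $v\in A(\tau')$ if $\mathrm{Pa}(v)\subseteq A$.

First let $v\in A$. If $v$ stays within the first $|A|$ positions and some node of $A$ becomes misplaced, the loss rises by at least $\pi_0\gamma-p\theta$. If $v$ moves past $f$, its own loss falls by at most $\theta$, and no other loss falls. In that case either a child of $v$ in $A$ becomes misplaced, or $(A\setminus\{v\},f,v)$ is open. Either way the loss rises by at least $\pi_0\gamma-\theta$. Rule (R) excludes all these moves.

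Now let $v\notin A$, and let $\tau^\circ$ place $v$ immediately after $A$. The claim can fail in two ways.

- The node $v$ is placed after a proper initial segment $A'$ of $A$ and is misplaced there. If $a$ is the next node of $A$, then $(A',v,a)$ is open, so $\log r_v(A')\ge\log r_v(A)+\gamma$. Each node of $A$ gains at most $\theta$. Thus $L(\tau')\ge L(\tau^\circ)+\pi_0\gamma-p\theta$.
- We have $\mathrm{Pa}(v)\subseteq A$, but $v$ is placed after $f$. Then $(A,f,v)$ is open, and $L(\tau')\ge L(\tau^\circ)+\pi_0\gamma-\theta$.

Rule (R) excludes both, which proves the claim.

By induction, after $i$ sweeps $A(\tau)$ contains every node at which all incoming directed paths have fewer than $i$ edges. After $h$ sweeps, every remaining node has all its parents in $A(\tau)$, so the order is topological. It stays topological by the claim, and by Step 3 all such states have the same score. The next sweep therefore changes nothing. ∎

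### A.3 A large-sample criterion

**Lemma 11.** Let the signatures form an antichain. Suppose that every pair $(A,f)$ occurring in an open triple occurs in one with $M_f(f,z\mid A)\ne0$. Then, for every large $\lambda$ and with probability tending to one, I-FLOP returns $G$ from every initial order. If $M_f(f,z\mid A)\ne0$ for all open triples, it does so within $h+1$ sweeps.

*Proof.* The gain equals $-\log(1-\varrho^2)$, where $\varrho$ is the partial correlation of $f$ and $z$ given $A$ under $\Sigma_f$. Hence

$$
g(A,f,z)\ge\frac{\Sigma_f(f,z\mid A)^2}{\|\Sigma_f\|^2}.\tag{5}
$$

Since $(M_f)_{AA}$ is positive definite, the right side tends to $M_f(f,z\mid A)^2/\|M_f\|^2$ as $\lambda\to\infty$. The relevant margin is therefore bounded away from zero. Lemma 2(b) gives condition (i) with $\theta=O(1/\lambda)$. For fixed large $\lambda$, we have $\nu=O_P(N^{-1/2})$ and $K=O_P(1)$, so Proposition 4 applies with probability tending to one. ∎

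### A.4 Proofs of Propositions 5 and 6

We use the following result of Chen and Markham (2026, Section 3.3). For a fixed model, with probability tending to one, grow–shrink started from any subset of $Z$ returns $P_v(Z)$, the support of the coefficient vector in the regression of $v$ on $Z$ under $\Sigma_v$.

The shortcuts also return $P_v(Z)$ with probability tending to one. Adding a predictor uncorrelated with the residual leaves the regression unchanged, and so does removing one with coefficient zero. Thus, with probability tending to one, the score is a function $S(\tau)$ of the order, and it has three properties.

1. If $L(\tau')>L(\tau)$, then $S(\tau')>S(\tau)$. The fit terms differ by order $N$ and the penalties by $O(\log N)$.
2. Enlarging a prefix does not increase the local score. Either $P_v(Z)$ is unchanged or $r_v(Z)$ strictly decreases.
3. Moving a childless node earlier, while keeping it after its parents, does not increase $S$. Its selected parents remain its true parents, and property 2 applies to the other nodes.

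Let $O$ be the set of isolated nodes. For an order $\omega$ of the other nodes, write $L(\omega)$ and $S(\omega)$ for the values at the order $(O,\omega)$. By property 3, moving $O$ back to the front never increases the score. So I-FLOP cannot leave $(O,\omega)$ if no reinsertion within $\omega$ lowers $S$.

In each proof we fix all parameters but one, generically, and find an interval of failing values for the last. By Fubini's theorem, this rules out success for almost all parameters.

**Proof of Proposition 5.** Assume $t=W_{13}+W_{12}W_{23}\ne0$. The free parameter is $\sigma_1$. In every environment of $\mathcal E_1\cup\mathcal E_2$, nodes $2$ and $3$ are untargeted, so

$$
tX_1=X_3-W_{23}\varepsilon_2-\varepsilon_3,\qquad tX_2=W_{12}X_3+W_{13}\varepsilon_2-W_{12}\varepsilon_3 .
$$

Hence, if $3\in Z$, then $r_1(Z)$ and $r_2(Z)$ are bounded independently of $\lambda$ and $\sigma_1$.

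By Lemma 2(a), each of

$$r_4(O),\quad r_2(O),\quad r_3(O),\quad r_3(O\cup\{1\}),\quad r_3(O\cup\{2\})$$

is asymptotic to $\lambda$ times a positive constant that does not involve $\sigma_1$. Indeed, modulo vectors supported on $O$, the kernels of $M_4$, $M_3$ and $M_2$ are spanned by $\{b_4\}$, $\{b_3,b_4\}$ and $\{b_2,b_3,b_4\}$. In each listed case, the coordinates of higher-numbered nodes must vanish, which forces a feasible kernel vector for $v$ to be $b_v$. But $b_v$ involves a parent outside the prefix.

Let $\omega$ be whichever of $(3,4,1,2)$ and $(3,4,2,1)$ has the lower score. For both orders,

$$\limsup_{\lambda\to\infty}\,(L-\alpha_3\log\lambda)\le C_1,$$

where $C_1$ does not depend on $\sigma_1$. All residual variances are positive and nondecreasing in $\lambda$. A reinsertion in $\omega$ gives one of four kinds of order.

- *It begins with $3$.* Moving $4$ to second place shows, by property 3, that its score is at least $S(\omega)$.
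- *It begins with $4$.* Its loss is at least $\alpha_4\log\lambda-O(1)$, and $\alpha_4>\alpha_3$.
- *It is $(2,3,4,1)$.* Its loss is at least $(\alpha_2+\alpha_3)\log\lambda-O(1)$.
- *It is $(1,3,4,2)$.* Here $r_1=\sigma_1^2$ and $r_4=\sigma_4^2$. Since $\Sigma_2\succeq\pi_0\Sigma^{(0)}$, we also have $r_2\ge\pi_0/(\sigma_2^{-2}+W_{23}^2\sigma_3^{-2})$. Hence $\liminf_\lambda(L-\alpha_3\log\lambda)\ge\alpha_1\log\sigma_1^2-C_2$, where $C_2$ does not depend on $\sigma_1$.

For every large $\sigma_1$ and then every large $\lambda$, the last three kinds have larger loss than $\omega$. With probability tending to one, I-FLOP therefore stays at $(O,\omega)$, where node $3$ precedes its parents. ∎

**Proof of Proposition 6.** The design is independent, so the isolated nodes are uncorrelated with the path and can be ignored. Lemma 2(b) applies to the path. Thus $r_v$ tends to $\sigma_v^2$ if $v$ is not misplaced, and is of order $\lambda$ otherwise.

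The free parameter is $w=W_{x_kf}$. In the order $\omega=(f,y,x_0,\dots,x_k)$ only $f$ is misplaced, and

$$
L(\omega)=\alpha_f\log\lambda+\alpha_f\log w^2+C_0+o(1),
$$

where $C_0$ does not depend on $w$. A reinsertion that leaves $f$ misplaced and misplaces another node is worse for large $\lambda$. A reinsertion whose result is $\omega$ with $y$ moved later does not lower $S$, by property 3. Three reinsertions remain.

*Moving $x_k$ to the front.* Only $x_k$ is misplaced. The loss is $\alpha_{x_k}\log\lambda+C_1+o(1)$, where $C_1$ does not depend on $w$.

*Moving $f$ to the end.* Only $y$ is misplaced. For $e\in J_f\setminus J_y$, we have $r_y(\emptyset)\ge\lambda\pi_eW_{fy}^2(\Gamma_e)_{ff}$. The loss is at least $\alpha_y\log\lambda+C_2+o(1)$, where $C_2$ does not depend on $w$.

Since $\alpha_f\le\min(\alpha_{x_k},\alpha_y)$, both moves are worse for every small $w\ne0$ and then every large $\lambda$.

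*Moving $x_0$ to the front.* Only the losses of $x_0$ and $f$ change. In an environment that targets none of $x_0,\dots,x_k,f$, the covariance of $X_{x_0}$ and $X_f$ is the same nonzero constant as in environment $0$. In every other environment it is zero. This is because one of $x_1,\dots,x_k,f$ is then targeted, by the covering assumption, and targets are randomized independently.

Under $\Sigma_{x_0}$, the variance of $x_0$ is constant and that of $f$ is $O(\lambda)$. Their squared correlation is at least $c/\lambda$ for some $c>0$, so the loss of $x_0$ rises by at least $\pi_0c/\lambda$. Under $\Sigma_f$, both variances are of order $\lambda$, so the loss of $f$ falls by $O(\lambda^{-2})$. This move is also worse for large $\lambda$, and I-FLOP stays at $\omega$. ∎

### A.5 Proof of Theorem 7

**Upper bounds.** Let the signatures form an antichain. Let each $\Gamma_e$ have unit diagonal and other entries $\rho\in[0,1)$.

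Fix a pair $(A,f)$ occurring in an open triple. Following parents outside $A$ backwards from $f$, we reach an ancestor $z$ of $f$ such that $(A,f,z)$ is open. Take a shortest directed path from $z$ to $f$. It avoids $A$, because $A$ is ancestral.

The quantity $\det((M_f)_{AA})\,M_f(f,z\mid A)$ is a minor of $M_f$ up to sign, and hence a polynomial in the edge weights. Evaluate it with weight $1$ on the path and $0$ elsewhere. In an environment of $\mathcal E_f$, the part of $X_f$ due to the intervention is then the value assigned to the last targeted node of the path, or zero if there is none. Therefore

$$
\alpha_f(M_f)_{fz}=a_0+a_1\rho.
$$

Here $a_0$ is the total weight of the experiments that target $z$ and no other node of the path. The coefficient $a_1$ is the total weight of the remaining experiments that target $z$ and not $f$.

The entries of $M_f$ between $A$ and $\{z,f\}$ are multiples of $\rho$. At $\rho=0$, the block $(M_f)_{AA}$ is diagonal and positive. Hence

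$$
\alpha_fM_f(f,z\mid A)=a_0+a_1\rho+O(\rho^2).
$$

The antichain condition gives $a_0+a_1>0$, so this is nonzero for all small $\rho>0$. There are finitely many sets and paths, so one threshold for $\rho$ serves all DAGs. The polynomial is then not identically zero, and Lemma 11 applies for almost all weights. This proves the last statement of the theorem. Taking distinct signatures of size $\lfloor m/2\rfloor$ gives $m^*(p)\le\mathrm{sp}(p)$.

If the signatures are $D$-cover-free and $G$ has diameter at most $D$, then $a_0>0$, and the same argument works at $\rho=0$. Thus $m_{\rm ind}(p,D)\le\mathrm{cf}(D,p)$. Distinct singleton signatures are $D$-cover-free for every $D$, so $m_{\rm ind}(p)\le p$.

**Lower bounds.** Suppose a design is trap-free for all DAGs of diameter at most two. If $J_u=J_v$, the single-edge models $u\to v$ and $v\to u$ generate the same distributions after a smooth invertible change of parameters. The design could not be trap-free for both, so its signatures are distinct.

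By Proposition 5, no four signatures form a chain. Sorting signatures by the length of the longest chain below them partitions them into at most three antichains. One of these has at least $\lceil p/3\rceil$ members.

By Sperner's theorem, an antichain of subsets of $\{1,\dots,m\}$ has at most $\binom m{\lfloor m/2\rfloor}$ members. Since $m\ge1$,

$$
p\le3\binom m{\lfloor m/2\rfloor}\le\binom{m+2}{\lfloor m/2\rfloor+1},
$$

so $m\ge\mathrm{sp}(p)-2$.

Now suppose the design is independent and trap-free for all DAGs of diameter at most $D$. In the large antichain, let $f$ minimize $\alpha_f$ and let $y$ be any other node. If one of the remaining signatures were covered by $k\le D-2$ other remaining signatures, Proposition 6 would give a failing DAG of diameter $k+2\le D$. So the remaining signatures are $(D-2)$-cover-free, and $m\ge\mathrm{cf}(D-2,\lceil p/3\rceil-2)$.

With no bound on the diameter, none of the remaining signatures is covered by all the others. Each contains an experiment that belongs to no other, so $m\ge p/3-2$. ∎

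### A.6 Proof of Corollary 8

By (2), there is a constant $D=D(c)\ge2$ with $\mathrm{cf}(D,\lceil p/6\rceil-2)>c\log p$ for all large $p$. By the argument of A.5, every set of at least $p/2$ nodes then contains a configuration from Proposition 5 or 6 on at most $D+3$ nodes. Removing such configurations one at a time gives at least $p/(2D+6)$ disjoint ones. Let $G$ be the union of their DAGs, with faithful failing parameters on each.

The design is independent, so every $\Sigma_v$ is block diagonal over the components of $G$. With probability tending to one, $S$ is therefore a sum over components, each term depending only on the order induced on that component. A reinsertion changes at most one induced order. Hence a component that starts in its order $\omega$ from A.4 never leaves it, and the output misses one of its edges.

Given the data, the induced initial orders are independent and uniform. Each equals its $\omega$ with probability at least $1/(D+3)!$. A Chernoff bound completes the proof. ∎

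### A.7 Proof of Theorem 9

**Step 1: conditioning.** We have $\frac12I\preceq\Gamma_e\preceq\frac32I$, $\|T_e\|\le\beta$ and $\|U_v\|\le\beta^2$. Hence $\|\Sigma_v\|\le3\lambda\beta^2$ for $\lambda\ge1$. Note that $\beta\ge1$.

Let $a=\sum_kc_kb_k$ satisfy $a_v=0$. The matrix $BT_e$ vanishes outside the rows $I_e$. Its block in those rows is the inverse of $(B^{-1})_{I_e,I_e}$, because the rows $I_e$ of $T_e$ form the identity. Thus $\|T_e^\top a\|\ge\|c_{I_e}\|/\beta$. Every $k\ne v$ is targeted in some environment of $\mathcal E_v$, so

$$
a^\top M_va\ge\frac{\pi_{\min}}{2\beta^2}\sum_{k\ne v}c_k^2 .
$$

Put $a'=\sum_{k\ne v}c_kb_k$. Since $a_v=0$, we have $|c_v|=|a'_v|$, and hence $\|a\|\le2\beta\|a'\|\le2\beta^2(\sum_{k\ne v}c_k^2)^{1/2}$. Lemma 2(b) therefore holds with $\mu=\pi_{\min}/(8\beta^6)$.

**Step 2: the margin.** Fix a pair $(A,f)$ occurring in an open triple. Let $Y$ be the set of sources of $G-A$. These are exactly the nodes $z$ for which $(A,f,z)$ is open.

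Let $j$ be the last parent of $f$ outside $A$ in some topological order. The only directed path from $j$ to $f$ is the edge $j\to f$, because a longer one would pass through a later parent outside $A$.

For each $z\in Y$, choose an experiment $e(z)$ that targets $z$ and $j$ but not $f$, and put $y_z=(E_{e(z)})_{zj}$. These are distinct independent entries, each with density at most $p$. Condition on all other independent entries, and let $F_z=\Sigma_f(f,z\mid A)/\lambda$.

Fix $z$, put $e=e(z)$, and let $q_z,q_j$ be the corresponding columns of $T_e$. The coefficient of $y_z$ in $\Sigma_f/\lambda$ is

$$
\frac{\pi_e}{\alpha_f}\bigl(q_zq_j^\top+q_jq_z^\top\bigr)\quad\text{if }z\ne j,\qquad\frac{\pi_e}{\alpha_f}q_jq_j^\top\quad\text{if }z=j.
$$

The columns have three properties:

- Both vanish on $A$, since $A$ is ancestral and $z,j\notin A$.
- For $x\in\{z,j\}$ and $z'\in Y$, the entry $q_x(z')$ is $1$ if $x=z'$ and $0$ otherwise, since all proper ancestors of $z'$ lie in $A$.
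- We have $q_j(f)=W_{jf}$.

By the first property, $(F_z)_{z\in Y}$ is an affine function of $(y_z)_{z\in Y}$. By the second, $F_z$ depends only on $y_z$ when $z\ne j$. By the last two, the coefficient of $y_z$ in $F_z$ is $\pi_{e(z)}W_{jf}/\alpha_f$ for every $z\in Y$. The linear part of this map is thus triangular, with diagonal entries of absolute value at least $\pi_{\min}w_{\min}$. Consequently

$$
\Pr\bigl(|F_z|\le t\text{ for all }z\in Y\bigr)\le\Bigl(\frac{2tp}{\pi_{\min}w_{\min}}\Bigr)^{|Y|}.
$$

The nonempty set $Y$ determines $A$, since $V\setminus A$ consists of $Y$ and its descendants. Take $t=\delta\pi_{\min}w_{\min}/(4p^3)$. A union bound over $f$ and $Y$ gives a total failure probability of at most

$$
p\Bigl[\Bigl(1+\frac\delta{2p^2}\Bigr)^p-1\Bigr]\le\delta.
$$

By (5), with probability at least $1-\delta$ the margin is at least $\gamma=t^2/(9\beta^4)$.

**Step 3: sampling error.** Given the design, $C^{(e)}$ is Wishart with $\pi_eN-1$ degrees of freedom and scale matrix $\Sigma^{(e)}$. We use the following standard bound (Vershynin, 2018, Theorem 4.6.1). With probability at least $1-2e^{-s}$, the second-moment matrix of $n\ge p+s$ independent standard Gaussian vectors is within $C'\sqrt{(p+s)/n}$ of the identity, where $C'$ is an absolute constant.

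Apply this after whitening each environment, and sum the resulting matrix inequalities over $\mathcal E_v$. With probability at least $1-\delta$, Proposition 4 can be used with

$$
\nu=C''\sqrt{\frac{p+\log(m/\delta)}{\pi_{\min}N}},\qquad K=\frac{9\beta^2}\mu,\qquad\theta=\frac{2\beta^2}{\lambda\mu},
$$

provided that $\nu,\theta\le\frac12$ and $\lambda\mu w_{\min}^2\ge2$. Under these provisos, condition (i) follows from Lemma 2(b) and $\sigma_v\le1$.

The quantities $K$, $1/\mu$ and $1/\gamma$ are bounded by fixed powers of $R$, and $m\le1/\pi_{\min}$. So the provisos and condition (iii) hold once $\lambda$ and $N/\xi$ are at least $R^C$. This proves (a). The lower bound on $\xi$ in (b) ensures $\xi>8N\nu^2$, which proves (b).

Finally, the computation in Step 2 also shows that $M_f(f,z\mid A)$ is a nonconstant affine function of $y_z$ for every open triple. It is almost surely nonzero, and Lemma 11 gives the sweep bound. ∎

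### A.8 Proof of Theorem 10

Condition on the matrices $\Phi_v$, and let $T_{(v)}$ be the population counterpart of $\widehat T_{(v)}$. In this proof, let $U_v$ denote the actual pooled covariance, which is positive definite. Redefine

$$
\lambda=\sqrt{\log N},\qquad M_v=T_{(v)}\Phi_vT_{(v)}^\top,\qquad\Sigma_v=\lambda M_v+U_v .
$$

As in A.1, $\ker M_v=\ker T_{(v)}^\top$ is spanned by $b_v$. The proof of Lemma 2(b) applies unchanged and gives condition (i) of Proposition 4 with $\theta\to0$. Since $M_vb_v=0$, the orthogonality condition in Proposition 4(b) also holds.

**The uniform margin.** Fix an open triple $(A,f,z)$ and a parent $j\notin A$ of $f$. The minor $\det((M_f)_{AA})\,M_f(f,z\mid A)$ is a polynomial in $\Phi_f$. The rows $V\setminus\{f\}$ of $T_{(f)}$ are linearly independent, so $M_f^{-f}$ ranges over all symmetric matrices as $\Phi_f$ does. Row $f$ is determined by $M_fb_f=0$.

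Choose $M_f^{-f}=I+t(\mathbf 1_j\mathbf 1_z^\top+\mathbf 1_z\mathbf 1_j^\top)$. The minor is then $W_{zf}+tW_{jf}$ if $z\ne j$, and $(1+2t)W_{jf}$ if $z=j$. The polynomial is not identically zero, so $M_f(f,z\mid A)\ne0$ almost surely. By (5), the uniform margin stays bounded away from zero as $N\to\infty$.

**The sampling error.** Least squares gives $\Delta=\widehat T_{(v)}-T_{(v)}=O_P(N^{-1/2})$. For a vector $a$, put

$$x=\sqrt\lambda\,\Phi_v^{1/2}T_{(v)}^\top a,\qquad d=\sqrt\lambda\,\Phi_v^{1/2}\Delta^\top a.$$

Then $\|x\|^2\le a^\top\Sigma_va$. Since $\Sigma_v\succeq U_v\succ0$, we also have $\|d\|^2\le O_P(\lambda/N)\,a^\top\Sigma_va$, uniformly in $a$.

The quadratic form of the amplified sample matrix differs from $a^\top\Sigma_va$ by at most

$$2\|x\|\|d\|+\|d\|^2+O_P(N^{-1/2})\,a^\top U_va.$$

We may therefore take $\nu=O_P(\sqrt{\lambda/N})$, so that $N\nu^2=O_P(\sqrt{\log N})=o_P(\xi)$. Moreover $K=O_P(1)$, because $\Sigma_v^{-v}/\lambda$ converges to the positive definite matrix $M_v^{-v}$. Hence $\eta\to0$ in probability, and all three parts of Proposition 4 apply with probability tending to one. Averaging over the $\Phi_v$ completes the proof. ∎
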